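\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
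\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\MH}{\mathbf{H}}
\newcommand{\MV}{\mathbf{V}_{\mathrm{div}}}
\newcommand{\DS}{\mathbb{D}_\sigma}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\io}{\int_\Omega}

\begin{document}
\title[Sharp exponential sensitivity]{Sharp exponential sensitivity in the control of a sixth-order Cahn--Hilliard--Brinkman system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the three-dimensional Brinkman equation coupled with a sixth-order Cahn--Hilliard equation with the quartic potential. The control is a body force in the ball of radius $M$ in $L^2$, on which the control-to-state operator is known to be Lipschitz continuous. Let the friction coefficient be uniformly positive and bounded in $C^2$. We prove that the best Lipschitz constant lies between $e^{cM}$ and $e^{CM}$ for large $M$ if and only if neither the friction coefficient nor the initial phase is constant. For constant friction it is at most $e^{C\sqrt M}$. The lower bound comes from a periodic stirring that triggers viscous fingering: two admissible forces within $e^{-cM}$ of each other produce phases a fixed distance apart. In the exponential case we also construct velocity tracking problems, with targets and small control weights depending on $M$, in which every optimal control has this instability.
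\end{abstract}
\maketitle

\section{Introduction}
Sixth-order Cahn--Hilliard equations describe mixtures whose interfaces carry a bending energy, such as membranes and amphiphilic systems. When the mixture fills a porous medium, it can be steered by a force acting on the fluid. The optimal control theory of this process rests on a stability estimate, which bounds the change of the state by the change of the force. In this article we ask how good that estimate can be.

\subsection{Model and problem description}
Let $\Omega\subset\rea^3$ be a smooth bounded domain with boundary $\Gamma$, let $T>0$, and put $Q=\Omega\times(0,T)$. The state system is
\begin{equation}\label{CHB}
\left\{\begin{aligned}
&-\eta\Delta\bv+\lambda(\vphi)\bv+\nabla p=\mu\nabla\vphi+\bg,\qquad \operatorname{div}\bv=0,\\
&\partial_t\vphi+\bv\cdot\nabla\vphi-\Delta\mu=S(\vphi),\\
&\mu=-\Delta w+(f'(\vphi)+\nu)w,\qquad w=-\Delta\vphi+f(\vphi)
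\end{aligned}\right.
\qquad\text{in }Q,
\end{equation}
with $\bv=0$ and $\partial_{\mathbf n}\vphi=\partial_{\mathbf n}w=\partial_{\mathbf n}\mu=0$ on $\Gamma$, and with $\vphi(0)=\vphi_0$. Here $\bv$ is the velocity, $\vphi$ the phase, $\lambda$ the friction coefficient and $S$ a mass source. Throughout, $f=F'$ with $F(s)=\frac14(s^2-1)^2$. Bag \cite{Bag} studies the problem $\textbf{(CP)}_\eta$ of minimizing
\begin{equation}\label{cost}
\J(\bg)=\frac{\beta_1}2\int_Q|\bv-\bv_Q|^2+\frac{\beta_2}2\int_Q|\vphi-\vphi_Q|^2+\frac{\beta_3}2\io|\vphi(T)-\vphi_T|^2+\frac{\beta_4}2\int_Q|\bg|^2+\kappa\int_Q|\bg|,
\end{equation}
with nonnegative weights, over
\[
\U_{ad}=\{\bg\in\U:\|\bg\|_\U\le M\},\qquad \U=L^2(Q;\rea^3).
\]
The states of two controls $\bg_1,\bg_2\in\U_{ad}$ satisfy
\begin{multline}\label{stab}
\|\bv_2-\bv_1\|_{L^2(0,T;H^1)}+\|\vphi_2-\vphi_1\|_{C([0,T];H^1)\cap L^2(0,T;H^4)}\\
+\|\mu_2-\mu_1\|_{L^2(Q)}+\|w_2-w_1\|_{L^2(0,T;H^2)}\le K_2\|\bg_2-\bg_1\|_\U .
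\end{multline}
We write $K_2(M)$ for the least such constant, and $K_0(M)\le K_2(M)$ for the least constant in the weaker estimate
\[
\|\vphi_2-\vphi_1\|_{C([0,T];L^2)}\le K_0\|\bg_2-\bg_1\|_\U,\qquad \bg_1,\bg_2\in\U_{ad}.
\]
These numbers measure how accurately a force must be applied in order to produce the intended state.

\subsection{State of the art and novelty}
Colli, Gilardi, Signori and Sprekels \cite{CGSS25} introduced the model, with a traction-free wall, and proved well-posedness and \eqref{stab}. Bag \cite{Bag} treats the no-slip wall and uses \eqref{stab} to obtain Fr\'echet differentiability and first-order conditions. Box constraints are treated in \cite{CGSS26}, where the estimate for the phase is also extended to stronger norms. In these works the constants come from Gronwall's lemma, and their dependence on the size of the controls is not determined. We know of no earlier lower bound for them.

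Under assumptions (A1)--(A3) below, which ask in particular that $\lambda$ be bounded in $C^2$, we prove the following.
\begin{itemize}
\item[(1)] $K_2(M)\le\exp\big(C(\sqrt M+\|\lambda'\|_\infty M)\big)$ for $M\ge1$ (Theorem \ref{thm-upper}).
\item[(2)] If neither $\lambda$ nor $\vphi_0$ is constant, then $K_0(M)\ge e^{cM}$ for large $M$ (Theorem \ref{thm-lower}). In fact, a perturbation of size $e^{-cM}$ changes the phase by a fixed amount. This holds in every smooth domain and for every $T$, even if $\lambda$ is constant on the range of $\vphi_0$.
\item[(3)] In the situation of (2), let $\beta_1>0$ and let $\beta_4M^2$ and $\kappa M$ be small. For suitable targets, an error of size $e^{-cM}$ in any optimal control raises the cost from order one to at least order $M$ (Theorem \ref{thm-oc}).
\end{itemize}
Thus $K_2$ can be improved to $e^{CM}$, and in general no further.

The mechanism behind (2) is the fingering instability of Saffman and Taylor \cite{ST}. For diffuse fronts it has been studied by linear and numerical methods, see \cite{TH,HPM}. For sharp Hele-Shaw interfaces, nonlinear instability is proved in \cite{GHS}. These works start from a special background, such as a planar front. Here the container is closed, the profile is arbitrary, and the growth must be sustained while the fluid travels a distance of order $M$. We therefore push a small parcel forward, turn it around, pull it back and untwist it. The fluid returns to its starting position, but in its own frame the parcel has been pushed twice in the same direction. To leading order, the linearized period map is the identity plus a self-adjoint operator with a positive eigenvalue.

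Several ideas are borrowed. The use of a non-reciprocal stroke comes from swimming at low Reynolds number \cite{Pur,SW}. Indefinite quadratic forms are a classical test for hyperbolicity \cite{Lew}, and our passage to nonlinear instability is a bootstrap in the spirit of \cite{GS}. Estimates independent of the velocity are used for the fourth-order advective equation in \cite{FFIT}. To reach the values at which $\lambda$ varies we exploit the well-known failure of the maximum principle at higher order; see \cite{BG}.

\subsection{Organization of the paper}
Section 2 contains the assumptions and the estimates for a single state. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 applies both to $\textbf{(CP)}_\eta$.

The positive constants $c$ and $C$ may depend on $\Omega$, $T$, $\vphi_0$ and the coefficients of \eqref{CHB}. They never depend on $M$, on the control or on the weights in \eqref{cost}. Further dependences are indicated where they occur.

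\section{Notation, assumptions and preliminaries}
We set $H=L^2(\Omega)$, $\MH=L^2(\Omega;\rea^3)$, $V=H^1(\Omega)$ and $W=\{z\in H^2(\Omega):\partial_{\mathbf n}z=0\}$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, while $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$. The space of smooth, compactly supported, divergence-free fields in $\Omega$ is $\DS$, and $\MV$ is its closure in $H^1$. We write $A=-\Delta$ with domain $W$, and $B_r$ for the ball of radius $r$ about the origin. We assume:
\begin{itemize}
\item[(A1)] $\eta>0$, $\nu\in\rea$, $f(s)=s^3-s$ and $\vphi_0\in W$.
\item[(A2)] $\lambda\in C^2(\rea)$, $0<\lambda_*\le\lambda\le\lambda^*$, and $\lambda',\lambda''$ are bounded.
\item[(A3)] $S(s)=-\sigma s+h(s)$, with $\sigma\in\rea$ and $h\in C^2(\rea)$ bounded and Lipschitz continuous.
\end{itemize}
The next result is \cite[Theorem 2.4]{Bag}, the no-slip version of \cite[Theorems 2.1 and 2.3]{CGSS25}.

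\begin{theorem}\label{thm-wp}
For every $\bg\in\U$ the state system has a unique weak solution with
\[
\bv\in L^2(0,T;\MV),\qquad \vphi\in H^1(0,T;V')\cap L^\infty(0,T;W)\cap L^2(0,T;H^5),
\]
$\mu\in L^2(0,T;V)$ and $w\in L^\infty(0,T;H)\cap L^2(0,T;H^3\cap W)$.
\end{theorem}
We call this solution the \emph{state} of $\bg$. It satisfies $\vphi\in C([0,T];W)$ and $\vphi(t)\in D(A^2)$ for a.e.\ $t$.

We use elliptic regularity for $A$, interpolation between the spaces $H^k$, and the following Gagliardo--Nirenberg inequalities \cite{Nir}:
\begin{align}
&\|z\|_\infty^2+\|\nabla z\|_3^2\le C\|z\|_6\|z\|_{H^2},&&\|z\|_\infty\le C\|z\|_{18}^{9/10}\|z\|_{H^3}^{1/10},\label{GN1}\\
&\|\nabla z\|_6\le C\|z\|_\infty^{2/3}\|z\|_{H^3}^{1/3},&&\|\nabla z\|_\infty\le C\|z\|_\infty^{1/3}\|z\|_{H^3}^{2/3},\label{GN2}\\
&\|\nabla^2z\|_{12/5}^2\le C\|\nabla z\|_3\|z\|_{H^3},&&\|\nabla z\|_4^2\le C\|z\|_\infty\|z\|_{H^2}.\label{GN3}
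\end{align}

\noindent\textbf{The Brinkman operator.}
For measurable $\phi$, let $\bz=\B_\phi\bff\in\MV$ solve $-\eta\Delta\bz+\lambda(\phi)\bz+\nabla p=\bff$. The operator $\B_\phi$ is symmetric. Uniformly in $\phi$, it maps $L^{6/5}$ to $H^1$ and, by Stokes regularity \cite[Chapter IV]{Gal}, $L^p$ to $W^{2,p}$ for $p=2,4$. Embedding, duality and interpolation give
\begin{equation}\label{B}
\begin{aligned}
&\|\B_\phi\bff\|_\infty+\|\nabla\B_\phi\bff\|_6\le C\|\bff\|,&&\|\B_\phi\bff\|\le C\|\bff\|_1,\\
&\|\nabla\B_\phi\bff\|_3\le C\|\bff\|_{3/2},&&\|\B_\phi\bff\|_{W^{1,\infty}}\le C\|\bff\|_4.
\end{aligned}
\end{equation}
For $\vphi_1,\vphi_2\in V$ put
\begin{equation}\label{ell}
\ell=\int_0^1\lambda'\big(\vphi_1+s(\vphi_2-\vphi_1)\big)\,ds .
\end{equation}
If $\phi\in C^1(\overline\Omega)$, then
\begin{multline}\label{Bcont}
\|\nabla\vphi_1\cdot\B_{\vphi_2}\bff-\nabla\phi\cdot\B_\phi\bff\|+\|\nabla\vphi_1\cdot\B_{\vphi_2}(\ell\bff)-\nabla\phi\cdot\B_\phi(\lambda'(\phi)\bff)\|\\
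\le C(1+\|\nabla\phi\|_\infty)\big(\|\vphi_1-\phi\|_V+\|\vphi_2-\phi\|_V\big)\|\bff\|.
\end{multline}
To see this, replace $\nabla\vphi_1$, $\ell$ and $\B_{\vphi_2}$ in this order. Use the first line of \eqref{B} and the identity $\B_{\vphi_2}-\B_\phi=\B_{\vphi_2}(\lambda(\phi)-\lambda(\vphi_2))\B_\phi$.

\smallskip\noindent\textbf{The capillary stress.}
We have
\[
\mu=A^2\vphi+(2f'(\vphi)+\nu)A\vphi-f''(\vphi)|\nabla\vphi|^2+(f'(\vphi)+\nu)f(\vphi).
\]
Integration by parts gives, for $\bz\in\DS$ and hence for $\bz\in\MV$,
\begin{equation}\label{stress}
(\mu\nabla\vphi,\bz)=\sum_{i,j}\io\mathbb T_{ij}(\vphi)\,\partial_jz_i,\qquad
\mathbb T_{ij}(\vphi)=\partial_i\vphi\,\partial_j\big(A\vphi+2f(\vphi)+\nu\vphi\big)-A\vphi\,\partial_{ij}\vphi .
\end{equation}
Define
\[
E=1+\|\vphi\|_W^2+\|\vphi\|_6^6,\qquad D=1+\|\vphi\|_{H^3}^2+\|\vphi^3\|_V^2 .
\]
Then $E\le CD$, and \eqref{GN1}, \eqref{GN3} yield
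\begin{equation}\label{Tbound}
\|\mathbb T(\vphi)\|_{6/5}\le CD^{1/2}\|\nabla\vphi\|_3,\qquad \|\vphi\|_\infty+\|\nabla\vphi\|_3\le CE^{1/3},\qquad \|\vphi\|_\infty^5\le CD .
\end{equation}

\begin{lemma}\label{lem-free}
Every state satisfies
\begin{equation}\label{free}
\sup_{[0,T]}\|\vphi\|+\int_0^TD\,dt\le C .
\end{equation}
Moreover, let $I=[t_1,t_2]\subset[0,T]$, and let $\zeta(x,t)$ be smooth in $x$, zero near $\Gamma$, and continuous and piecewise smooth in $t\in I$. Then
\begin{equation}\label{weak}
\Big|(\vphi,\zeta)\big|_{t_1}^{t_2}-\int_I(\vphi,\partial_t\zeta+\bv\cdot\nabla\zeta-A^3\zeta)\Big|
\le C\sup_I\big(|I|^{13/16}\|\zeta\|_{C^4}+|I|^{7/16}\|\zeta\|_{C^2}\big).
\end{equation}
\end{lemma}
\begin{proof}
Test the phase equation with $\vphi$. The transport term vanishes, $(S(\vphi),\vphi)\le C(1+\|\vphi\|^2)$, and
\[
(\mu,A\vphi)=\|\nabla A\vphi\|^2+(f'\nabla\vphi,\nabla A\vphi)+\io(f'+\nu)|A\vphi|^2+\io(f'^2+ff''+\nu f')|\nabla\vphi|^2 .
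\]
Since $f'\ge-1$ and $\frac12f'^2+ff''+\nu f'\ge9s^4-C$, this is at least $\frac12\|\nabla A\vphi\|^2+\|\nabla(\vphi^3)\|^2-C\|\vphi\|_W^2$. Interpolation, Gronwall's lemma and $\|\vphi^3\|^2\le C\|\vphi\|^4\|\vphi\|_{H^3}^2$ give \eqref{free}.

The expression inside the absolute value in \eqref{weak} is the integral over $I$ of
\[
(S(\vphi),\zeta)-(f(\vphi),A^2\zeta)-((f'(\vphi)+\nu)w,A\zeta).
\]
H\"older's inequality between $L^2$ and $L^{18}$ gives $\|\vphi\|_p^p\le CD^{3(p-2)/16}$ for $2\le p\le18$. Also $\|A\vphi\|\le CD^{1/3}$. Hence $\|f(\vphi)\|_1+\|f'(\vphi)+\nu\|\le CD^{3/16}$ and $\|w\|\le CD^{3/8}$. We conclude by \eqref{free} and H\"older's inequality in time.
\end{proof}

The free energy is $\mathcal E=\frac12\|w\|^2+\nu\io(\frac12|\nabla\vphi|^2+F(\vphi))$. From $\|w\|^2\ge\|A\vphi\|^2-2\|\nabla\vphi\|^2+\|f(\vphi)\|^2$ we get $cE-C\le\mathcal E\le CE$. We test the phase equation with $\mu$, the chain rule being justified by mollification in time. Since $\|S(\vphi)\|\le C$ and $|\io\mu|=|\io(f'+\nu)w|\le CE$, we obtain
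\begin{equation}\label{energy}
\frac{d\mathcal E}{dt}+\frac12\|\nabla\mu\|^2\le-(\mu\nabla\vphi,\bv)+CE .
\end{equation}

\begin{lemma}\label{lem-energy}
If $M\ge1$ and $\bg\in\U_{ad}$, then
\[
\sup_{[0,T]}E+\int_0^T\|\mu\|_V^2\le CM^{3/2},\qquad \|\bv\|_{L^2(0,T;\MV)}\le CM .
\]
\end{lemma}
\begin{proof}
Write $\bv=\bv^c+\B_\vphi\bg$ with $\bv^c=\B_\vphi(\mu\nabla\vphi)$. By \eqref{B}, \eqref{stress} and \eqref{Tbound},
\[
-(\mu\nabla\vphi,\bv)\le-c\|\bv^c\|_{H^1}^2+CD^{1/2}E^{1/3}\|\bg\|.
\]
Integrating \eqref{energy} and using \eqref{free}, we find
\[
\sup E+\int_0^T\big(\|\nabla\mu\|^2+\|\bv^c\|_{H^1}^2\big)\le C+CM(\sup E)^{1/3}.
\]
Both sides are therefore at most $CM^{3/2}$. Finally, $\int_0^T|\io\mu|^2\le C\sup E\int_0^TD\le CM^{3/2}$.
\end{proof}

A \emph{stirring field} is a step function of time with values in $\DS$.

\begin{lemma}\label{lem-stir}
Every stirring field $\bv$ is the velocity of the state of a control $\bg$ with
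\[
\|\bg\|_\U\le C\big(1+\sup\nolimits_t\|\bv(t)\|_{C^2}\big).
\]
The phase on $[0,t]$ depends only on the restriction of $\bv$ to $(0,t)$.
\end{lemma}
\begin{proof}
With $\bv$ given, the phase equation reads
\[
\partial_t\vphi+A^3\vphi=-A\big(Af(\vphi)+(f'(\vphi)+\nu)w\big)-\bv\cdot\nabla\vphi+S(\vphi).
\]
The right-hand side is Lipschitz from bounded sets of $W$ to $W'$, and $\|e^{-tA^3}\|_{W'\to W}\le Ct^{-2/3}$ for $t\le1$. The contraction principle gives a unique solution, continuous in $W$, which persists as long as $\|\vphi\|_W$ stays bounded. On compact time intervals, maximal $L^2$ regularity puts it in $L^2(D(A^2))$. The right-hand side is then in $L^2(V')$, and a second application gives the regularity in Theorem \ref{thm-wp}.

The proofs of \eqref{free} and \eqref{energy} did not use the momentum equation. By \eqref{stress}, $|(\mu\nabla\vphi,\bv)|\le C\|\nabla\bv\|_\infty D$. Therefore $\sup E+\int\|\mu\|_V^2\le C(1+\sup_t\|\nabla\bv\|_\infty)$, and the solution is global. Set $\bg=-\eta\Delta\bv+\lambda(\vphi)\bv-\mu\nabla\vphi$ and use $\|\mu\nabla\vphi\|\le C\|\mu\|_VE^{1/2}$.
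\end{proof}

\section{Upper bound for the control-to-state operator}
\subsection{The difference of two states}
Consider the states of $\bg_1,\bg_2\in\U$ and put
\[
\bu=\bg_2-\bg_1,\quad \bw=\bv_2-\bv_1,\quad \psi=\vphi_2-\vphi_1,\quad \theta=\mu_2-\mu_1,\quad \xi=w_2-w_1 .
\]
With $\ell$ as in \eqref{ell},
\begin{gather}
\partial_t\psi+\bv_2\cdot\nabla\psi+A\theta=-\bw\cdot\nabla\vphi_1+S(\vphi_2)-S(\vphi_1),\label{diff1}\\
\bw=\B_{\vphi_2}(\bu-\ell\psi\bv_1)+\bk,\qquad \bk=\B_{\vphi_2}(\mu_2\nabla\vphi_2-\mu_1\nabla\vphi_1).\label{diff2}
\end{gather}
When two states are involved, $D$ denotes the sum of the corresponding quantities. We introduce
\[
a=1+\|\vphi_1\|_\infty+\|\vphi_2\|_\infty,\qquad \Lambda=(aD)^{1/6},\qquad Z=\|\psi\|_{H^3}+\Lambda^3\|\psi\|.
\]
The number $\Lambda\ge1$ plays the role of an inverse length scale.

\begin{lemma}\label{lem-diff}
For a.e.\ $t$ and every $\zeta\in C_c^\infty(\Omega)$,
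\begin{gather}
(\theta,A\psi)\ge cZ^2-C\Lambda^6\|\psi\|^2,\label{d1}\\
\|\bk\cdot\nabla\vphi_1\|\le C\Lambda^3Z,\qquad \|\nabla\vphi_1\|_\infty\le C\Lambda^2,\qquad |(\theta,A\zeta)|\le C\Lambda Z\|\zeta\|_{H^4}.\label{d2}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{Tbound} and \eqref{GN2},
\[
a\le C\Lambda,\qquad D^{1/2}=a^{-1/2}\Lambda^3,\qquad \|\nabla\vphi_i\|_6\le Ca^{1/2}\Lambda,\qquad \|\nabla\vphi_i\|_\infty\le C\Lambda^2 .
\]
By interpolation,
\[
Z_1:=\Lambda\|\psi\|_W+\Lambda^2\|\psi\|_V+\Lambda^3\|\psi\|\le CZ^{2/3}(\Lambda^3\|\psi\|)^{1/3}\le CZ .
\]
We have $\xi=A\psi+q\psi$ with $q=\vphi_1^2+\vphi_1\vphi_2+\vphi_2^2-1$. Since $|q|\le C\Lambda^2$ and $|\nabla q|\le C\Lambda^3$, it follows that $\|\nabla(q\psi)\|+\Lambda\|\xi\|\le CZ_1$. Next, $\theta=A\xi+\vartheta$ with $\vartheta=(f'(\vphi_2)+\nu)\xi+3(\vphi_1+\vphi_2)w_1\psi$. Using $a\|w_1\|_6\le CaD^{1/2}\le C\Lambda^{7/2}$ and $\|\psi\|_3\le C\Lambda^{-5/2}Z_1$, we get $\|\vartheta\|\le C\Lambda Z_1$. This proves the last bound in \eqref{d2}. It also gives
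\[
(\theta,A\psi)=(\nabla\xi,\nabla A\psi)+(\vartheta,A\psi)\ge\|\nabla A\psi\|^2-CZZ_1,
\]
and \eqref{d1} follows from Young's inequality. Finally, by \eqref{B}, \eqref{stress} and duality,
\[
\|\bk\|_3\le C\|\mathbb T(\vphi_2)-\mathbb T(\vphi_1)\|_{3/2}\le C\big(\|\nabla\vphi_1\|_6Z+D^{1/2}\|\psi\|_W\big)\le Ca^{-1/2}\Lambda^2Z .
\]
Multiplication by $\|\nabla\vphi_1\|_6$ gives the first bound in \eqref{d2}.
\end{proof}

\subsection{Growth of the stability constant}
\begin{theorem}\label{thm-upper}
Let (A1)--(A3) hold. Then, for every $M\ge1$,
\[
K_0(M)\le K_2(M)\le\exp\big(C(\sqrt M+\|\lambda'\|_\infty M)\big).
\]
\end{theorem}
\begin{proof}
\textbf{Estimate in $H$.}
Test \eqref{diff1} with $\psi$. By \eqref{B}, $\|\bw-\bk\|\le C(\|\bu\|+\|\lambda'\|_\infty\|\bv_1\|\|\psi\|)$. Together with Lemma \ref{lem-diff} and $\|\nabla\vphi_1\|_\infty\le CD^{1/2}$, this yields
\begin{equation}\label{gron}
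\frac d{dt}\|\psi\|^2\le C\big(aD+\|\lambda'\|_\infty D^{1/2}\|\bv_1\|\big)\|\psi\|^2+\|\bu\|^2 .
\end{equation}
For $\bg_1,\bg_2\in\U_{ad}$, Lemma \ref{lem-energy} and \eqref{Tbound} give $a\le C\sqrt M$. By \eqref{free}, $\int_0^TaD\le C\sqrt M$ and $\int_0^TD^{1/2}\|\bv_1\|\le CM$. Gronwall's lemma proves the bound for $K_0$.

\textbf{Stronger norms.}
Let $P$ denote any quantity bounded by $C$ times a fixed power of $M$. Put $\Psi=1+\|\bv_1\|_{H^1}+\|\bv_2\|_{H^1}+\|\mu_2\|_V$. By Lemma \ref{lem-energy}, $\|\vphi_i\|_W\le P$ and $\|\Psi\|_{L^2(0,T)}\le P$. As $W$ is an algebra and $\mu_2\nabla\vphi_2-\mu_1\nabla\vphi_1=\theta\nabla\vphi_1+\mu_2\nabla\psi$,
\begin{equation}\label{poly}
\|\xi-A\psi\|_W+\|\theta-A^2\psi\|\le P\|\psi\|_W,\qquad \|\bw\|_{H^1}\le P\big(\|\bu\|+\|\psi\|_{H^4}+\Psi\|\psi\|_V\big).
\end{equation}
Testing \eqref{diff1} with $A\psi$ and using $\|\psi\|_W^2\le C\|\psi\|\|\psi\|_{H^4}$, we get
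\begin{align*}
\frac12\frac d{dt}\|\nabla\psi\|^2+\|A^2\psi\|^2&\le P\big(\|\bu\|+\|\psi\|_{H^4}+\Psi\|\psi\|_W\big)\|\psi\|_W\\
&\le\frac12\|A^2\psi\|^2+\|\bu\|^2+P\Psi^2\|\psi\|^2 .
\end{align*}
We integrate in time, insert $\|\psi\|\le K_0\|\bu\|_\U$, and return to \eqref{poly}. The result is $K_2\le P(1+K_0)$.
\end{proof}

We shall also need that the phase depends continuously on the velocity, whatever the size of the force.

\begin{lemma}\label{lem-vel}
Let $t_0\le T$ and suppose that $\|\bv_i\|_{L^2(0,t_0;\MH)}\le R$ for $i=1,2$. Then $\|\psi(t_0)\|_V^2\le C_R\|\bw\|_{L^2(0,t_0;\MH)}$.
\end{lemma}
\begin{proof}
For each state, $-(\mu\nabla\vphi,\bv)=(\vphi\bv,\nabla\mu)\le\frac12\|\nabla\mu\|^2+C\|\bv\|^2E$. So \eqref{energy} gives $E\le C_R$ on $[0,t_0]$. Then \eqref{diff1} and \eqref{d1} give $\frac d{dt}\|\psi\|^2\le C_RD\|\psi\|^2+\|\bw\|^2$. Conclude by \eqref{free}, Gronwall's lemma and $\|\psi\|_V^2\le C\|\psi\|\|\psi\|_W$.
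\end{proof}

\section{Lower bound for the control-to-state operator}
In this section neither $\lambda$ nor $\vphi_0$ is constant.

\subsection{Preparation of the state}
The friction $\lambda(\vphi_0)$ may still be constant in space. Stirring removes this degeneracy, because fine lamellae overshoot under sixth-order diffusion.

\begin{proposition}\label{prop-prep}
There are a stirring field $\bar\bv$ and a time $t_*\in(0,T)$ such that the corresponding phase $\phi=\vphi(t_*)$ belongs to $D(A^2)$ and $\lambda(\phi)$ is not constant.
\end{proposition}
\begin{proof}
Fix an open ball $O\Subset\Omega$ on which $\vphi_0$ is not constant. Suppose that a stirring field has been chosen up to a time $t_0<T$, and that $\vphi(t_0)$ takes two values $m\pm d$, $d>0$, in $O$. We continue the field up to a time $t_2<T$ at which the phase takes the values $m\pm\frac54d$ in $O$.

Choose coordinates in which $\vphi(\pm r\be_1,t_0)=m\pm d$, with $\pm r\be_1\in O$. Let $\Theta:\rea\to[-r,r]$ be smooth and $2\pi$-periodic. Let $\chi\ge0$ be smooth with integral one, and supported in a ball $B_\delta$ so small that $B_\delta\pm r\be_1\subset O$. For $n\in\mathbb N$, cutting off a vector potential gives $\bY_n\in\DS$ equal to $-\Theta(nx_2)\be_1$ in $O$. The inverse of its time-one flow is $x\mapsto x+\Theta(nx_2)\be_1$ on $B_\delta$. We use the velocity $\bY_n/\tau_n$ on $(t_0,t_1)$ and zero on $(t_1,t_2)$, where
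\[
t_1=t_0+\tau_n,\qquad t_2=t_1+s_0n^{-6},\qquad s_0=1/100 .
\]

For a $2\pi$-periodic function $q$, write $q_s=e^{s\partial_y^6}q$. Let $q$ be a trigonometric polynomial and set $\zeta=\chi(x)\,q_{n^6(t_2-t)}(nx_2)$ on $[t_1,t_2]$. Then $\partial_t\zeta-A^3\zeta=O(n^5)$. By \eqref{weak}, $(\vphi,\zeta)$ changes by $O(n^{-1}+n^{-7/8}+n^{-5/8})$ on this interval. Extend $\zeta$ to $[t_0,t_1]$ by $\partial_t\zeta+\bv\cdot\nabla\zeta=0$. The spatial norms of the extension are bounded independently of $\tau_n$. So \eqref{weak} shows that the change on $[t_0,t_1]$ also tends to zero, provided $\tau_n\to0$ fast enough. Consequently,
\begin{equation}\label{twoscale}
\lim_{n\to\infty}\io\vphi(t_2)\,\chi\,q(nx_2)\,dx=\frac1{2\pi}\int_0^{2\pi}\!\!\int_{B_\delta}\vphi(x+\Theta(y)\be_1,t_0)\,\chi(x)\,q_{s_0}(y)\,dx\,dy .
\end{equation}
Let $\mathsf p(y)=m+d\operatorname{sgn}\sin y$. As $\delta\to0$ and $\Theta\to r\operatorname{sgn}\sin$ a.e., the right-hand side tends to $\frac1{2\pi}\int\mathsf p\,q_{s_0}=\frac1{2\pi}\int\mathsf p_{s_0}q$. Now $\mathsf p_{s_0}(\pm\frac\pi2)=m\pm\gamma_0d$, where
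\[
\gamma_0=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^6/100}\ge\frac4\pi\Big(e^{-0.01}-\frac13e^{-7.29}\Big)>\frac54 .
\]
Take for $q$ Fej\'er kernels of high order centred at $\pm\frac\pi2$, then choose $\delta$ and $\Theta$, and then $n$. The weights $\chi\,q(nx_2)$ in \eqref{twoscale} are nonnegative and their integrals tend to one. Hence $\vphi(t_2)$ takes values above $m+\frac54d$ and below $m-\frac54d$ in $O$, and also all values in between.

After finitely many such steps the range of the phase contains an interval on which $\lambda$ is not constant. By continuity, $\lambda(\vphi(t))$ is nonconstant for an interval of times, and $\vphi(t)\in D(A^2)$ for almost all of them.
\end{proof}

We fix $\bar\bv$, $t_*$ and $\phi$, and let constants depend on them. Note that $\phi\in H^4\subset C^2(\overline\Omega)$.

\subsection{Linearized system}
Let $X$ be a smooth volume-preserving diffeomorphism of $\overline\Omega$, and write $z^X=z\circ X^{-1}$. For $\bY\in\DS$ define
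\[
\K_\phi[X,\bY]\chi=\Big(\nabla\phi^X\cdot\B_{\phi^X}\big(\lambda'(\phi^X)\chi^X\bY\big)\Big)\circ X .
\]
This operator is compact on $H$, and by \eqref{B} its norm is at most $C\|\nabla\phi^X\|_\infty\|\bY\|$. A \emph{loop} is a step function $\bY:[0,1)\to\DS$ whose flow $X_s$ satisfies $X_1=X_0=\mathrm{id}$. With a loop we associate the equation
\begin{equation}\label{lin}
\chi'(s)=\K(s)\chi(s),\qquad \K(s)=\K_\phi[X_s,\bY(s)],
\end{equation}
and its period map $U:\chi(0)\mapsto\chi(1)$. This is the friction part of the linearized system, written in Lagrangian coordinates.

\begin{proposition}\label{prop-loop}
There are a loop, a self-adjoint operator $\Pi$ of finite rank on $H$ with $0\le\Pi\le I$, numbers $\gamma,c_0>0$ and a field $\bz_0\in\DS$ such that $\QQ(\chi)=2(\Pi\chi,\chi)-\|\chi\|^2$ satisfies
\begin{equation}\label{cone}
\QQ(U\chi)\ge(1+\gamma)\QQ(\chi)+c_0\|\chi\|^2\quad\text{for all }\chi\in H,\qquad \QQ(\bz_0\cdot\nabla\phi)>0 .
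\end{equation}
\end{proposition}
\begin{proof}
\textbf{The loop.}
Choose coordinates such that $B_{3r}\subset\Omega$ for some $r>0$ and $\lambda'(\phi(0))\nabla\phi(0)=k\be_3$ with $k>0$. Let $\bY_1\in\DS$ equal $\be_1$ on $B_{2r}$. Its flow satisfies $\Phi_s(x)=x+s\be_1$ for $x\in B_r$ and $0\le s\le r$. Let $\varpi$ be smooth, equal to $\pi$ on $[0,\frac12]$ and to $0$ on $[\frac34,\infty)$. For small $\delta>0$ put
\[
\bY_2(x)=\varpi(|x|/\delta)\,\be_3\times x,\qquad b=\delta^{1/4}.
\]
Let $\rho_s$ be the flow of $\bY_2$ and $\rho=\rho_1$. On the four quarters of $[0,1)$ the loop takes the values
\[
4b\bY_1,\qquad 4\bY_2(\cdot-b\be_1),\qquad -4b\bY_1,\qquad -4\bY_2 .
\]
Its flow passes through $\mathrm{id}$, $\Phi_b$, $\Phi_b\circ\rho$, $\rho$ and $\mathrm{id}$. In this proof constants are independent of $\delta$, and $O(\cdot)$ for operators refers to the operator norm.

\textbf{Reduction to a commutator.}
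Let $R\chi=\chi\circ\rho$, a unitary operator. For $0\le s\le b$ put $\mathcal A(s)=\K_\phi[\Phi_s,\bY_1]$, and let $P'=\mathcal AP$, $P(0)=I$. The first quarter has propagator $P(b)$. Since $\|\bY_2\|\le C\delta^{5/2}$ and $|D\rho_s|\le C$ for $|s|\le1$, the second and fourth quarters have propagators $I+O(\delta^{5/2})$.

The map $\rho$ preserves $x_3$ and $|x|$, and $\nabla\phi(0)$ is parallel to $\be_3$. Taylor's formula therefore gives $\|\phi^\rho-\phi\|_V\le C\delta^{5/2}$. By \eqref{Bcont},
\[
\K_\phi[\Phi_s\circ\rho,\bY_1]=R\,\K_{\phi^\rho}[\Phi_s,\bY_1]R^{-1}=R\mathcal A(s)R^{-1}+O(\delta^{5/2}).
\]
So the third quarter has propagator $RP(b)^{-1}R^{-1}+O(\delta^{5/2})$, and $U=RP(b)^{-1}R^{-1}P(b)+O(\delta^{5/2})$. Differentiating $RP(s)^{-1}R^{-1}P(s)$, we obtain
\begin{equation}\label{comm}
U=I+\int_0^bRP(s)^{-1}R^{-1}\big(\mathcal A(s)-R\mathcal A(s)R^{-1}\big)P(s)\,ds+O(\delta^{5/2}).
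\end{equation}

\textbf{Freezing the coefficients.}
Consider the Oseen tensor and one of its entries,
\[
\mathbb G(x)=\frac1{8\pi}\Big(\frac I{|x|}+\frac{x\otimes x}{|x|^3}\Big),\qquad G(x)=\mathbb G_{13}(x)=\frac{x_1x_3}{8\pi|x|^3}.
\]
Let $\mathcal G$ be the self-adjoint operator on $H$ with kernel $k\eta^{-1}G(x-y)$, and let $\mathcal T=\mathcal A(s)-\mathcal G$. We claim that, uniformly for $\|\chi\|\le1$ and $0\le s\le b$, both $\mathcal T\chi$ and $\mathcal T^*\chi$ have oscillation $O(\delta)$ on $B_\delta$.

Write $\B=\B_{\phi^{\Phi_s}}$. On $B_r$, both $\mathcal A(s)\chi$ and $\mathcal A(s)^*\chi$ have the form
\[
\boldsymbol a_1(x)\cdot(\B\bff)(x+s\be_1),\qquad\text{where }\|\bff\|\le C\text{ and }\bff(y+s\be_1)=\boldsymbol a_2(y)\chi(y)\text{ for }y\in B_r .
\]
Here $\boldsymbol a_1,\boldsymbol a_2$ are the Lipschitz fields $\nabla\phi$ and $\lambda'(\phi)\be_1$, in one order or the other. The field $\B\bff-\eta^{-1}\mathbb G*\big(1_\Omega(\bff-\lambda(\phi^{\Phi_s})\B\bff)\big)$ is bounded and solves the homogeneous Stokes system in $\Omega$. It is thus biharmonic, and its gradient is bounded on $B_{2r}$. Moreover, $\B\bff$ is bounded and $|\nabla\mathbb G|\le C|x|^{-2}$ is locally integrable. Hence, up to a uniformly Lipschitz function on $B_{r/2}$, the field $(\B\bff)(x+s\be_1)$ equals
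\[
\eta^{-1}\int_{B_r}\mathbb G(x-y)\boldsymbol a_2(y)\chi(y)\,dy .
\]
Replacing $\boldsymbol a_1(x)$ by $\boldsymbol a_1(0)$ costs $O(\delta)$ on $B_\delta$. Replacing $\boldsymbol a_2(y)$ by $\boldsymbol a_2(0)$ costs a function of oscillation $O(\delta)$, because splitting at $|y|=2\delta$ shows that
\[
\int_{B_r}|\mathbb G(x-y)-\mathbb G(y)|^2|y|^2\,dy\le C\delta^2\qquad\text{for }|x|\le\delta .
\]
Finally, $\boldsymbol a_1(0)\cdot\mathbb G\boldsymbol a_2(0)=kG$, and the contribution of $\Omega\setminus B_r$ to $\mathcal G\chi$ is uniformly Lipschitz on $B_{r/2}$. The claim follows.

Since $\|(I-R)z\|\le C\delta^{3/2}\operatorname{osc}_{B_\delta}z$, we deduce that
\begin{equation}\label{freeze}
\|\mathcal T-R\mathcal TR^{-1}\|\le\|(I-R)\mathcal T\|+\|(I-R)\mathcal T^*\|\le C\delta^{5/2}.
\end{equation}

\textbf{The leading operator.}
Let $\HH$ be the operator on $L^2(\rea^3)$ with the symmetric kernel
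\[
\delta^{-2}\big(G(x-y)-G(\rho(x)-\rho(y))\big).
\]
The kernel is locally square integrable and vanishes unless $x$ or $y$ lies in $B_\delta$. It is $O(\delta^{-1}|y|^{-2})$ for $|x|\le\delta$ and $|y|\ge2\delta$. So $\HH$ is self-adjoint and Hilbert--Schmidt. By dilation, its spectrum does not depend on $\delta$.

On $B_{\delta/2}$ the map $\rho$ is the rotation by $\pi$ about $\be_3$. On $B_{\delta/2}\times B_{\delta/2}$ the kernel is therefore $2\delta^{-2}G(x-y)$. The corresponding quadratic form on $L^2(B_{\delta/2})$ is not zero, and it changes sign under $x_1\mapsto-x_1$. Thus the largest eigenvalue $\omega_1$ of $\HH$ is positive. Let $\omega_2\in[0,\omega_1)$ be the maximum of the rest of the spectrum.

Regard $H$ as a subspace of $L^2(\rea^3)$, and extend $U$ by the identity on its orthogonal complement. By the decay of the kernel, $\mathcal G-R\mathcal GR^{-1}$, extended by zero, equals $k\eta^{-1}\delta^2\HH+O(\delta^{5/2})$. Since $P(s)^{\pm1}=I+O(b)$, formulas \eqref{comm} and \eqref{freeze} give
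\begin{equation}\label{Uexp}
U=I+\varsigma\big(\HH+O(\delta^{1/4})\big),\qquad \varsigma=k\eta^{-1}\delta^{9/4}.
\end{equation}

\textbf{The quadratic form.}
Let $\Pi_1$ be the orthogonal projection onto $\ker(\HH-\omega_1)$. Put $J=2\Pi_1-I$ and $\QQ(\chi)=(J\chi,\chi)$. The spectral theorem gives $2J\HH\ge(\omega_1+\omega_2)J+(\omega_1-\omega_2)I$. By \eqref{Uexp},
\[
\QQ(U\chi)\ge\big(1+\varsigma(\omega_1+\omega_2)\big)\QQ(\chi)+\varsigma\big(\omega_1-\omega_2-C\delta^{1/4}\big)\|\chi\|^2 .
\]
For small $\delta$ this is the first part of \eqref{cone}, with $\Pi$ the compression of $\Pi_1$ to $H$.

Let $\chi_1$ be a unit eigenfunction for $\omega_1$. Then $(U-I)\chi_1\in H$, and
\[
\QQ((U-I)\chi_1)=\varsigma^2\big(\omega_1^2+O(\delta^{1/4})\big)>0
\]
for small $\delta$. By the chain rule, $\K(s)\chi=\nabla\phi\cdot\big((DX_s)^{-1}\bz\circ X_s\big)$, where $\bz\in\MV$ is the Brinkman field in the definition of $\K(s)\chi$. The pulled-back field lies in $\MV$, since $X_s$ preserves volume. Integrating \eqref{lin}, we see that $(U-I)\chi_1=\bz_1\cdot\nabla\phi$ for some $\bz_1\in\MV$. We take $\bz_0\in\DS$ close to $\bz_1$.
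\end{proof}

\subsection{Fast periodic stirring}
We now fix the objects of Proposition \ref{prop-loop}, and let constants depend on them too. Put
\[
\chi_0=\bz_0\cdot\nabla\phi,\qquad \bu_0=-\eta\Delta\bz_0+\lambda(\phi)\bz_0,
\]
so that $\B_\phi\bu_0=\bz_0$. Let $0<\tau<\min\{1,T-t_*\}$, and let $N\ge2/\tau$ be an integer. Set
\[
t_j=t_*+j/N,\qquad I_j=(t_j,t_{j+1}),\qquad n=\lfloor\tau N\rfloor .
\]
Define a stirring field and a force by
\[
\bv_N(t)=\begin{cases}\bar\bv(t),&t<t_0,\\ N\bY(N(t-t_j)),&t\in I_j,\ 1\le j<n,\\ 0,&\text{otherwise},\end{cases}
\qquad \bu_N=N1_{I_0}\bu_0 .
\]
Let $X(t)$ be the flow of $\bv_N$ starting at $t_0$, and write $\tilde z=z\circ X(t)$. Then $X(t_j)=\mathrm{id}$. All the maps $X(t)$ belong to the fixed compact family $\{X_s\}$, so composition with them or their inverses is uniformly bounded on every Sobolev space. The constants in this subsection do not depend on $N$ or $\tau$.

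\begin{lemma}\label{lem-lag}
Let $t_0<t'\le t_n$, and consider a state with $\|\tilde\vphi-\phi\|_V\le1$ on $[t_0,t']$. Suppose that $\bv=\bv_N+\by+\bz$ there, with $\by(t)\in\MV\cap W^{1,\infty}$ and $\bz(t)\in\MH$. Then
\[
\sup_{[t_0,t']}\|\tilde\vphi-\phi\|_V^2+\int_{t_0}^{t'}\|\vphi\|_{H^4}^2\le C\Big(\|\vphi(t_0)-\phi\|_V^2+\tau+\int_{t_0}^{t'}\big(\|\by\|_{W^{1,\infty}}+\|\bz\|^2\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $\tilde Az=(Az^X)\circ X$. This operator is self-adjoint with domain $W$, uniformly elliptic, and equal to $A$ outside a fixed compact subset of $\Omega$. For $z\in D(A^2)$,
\begin{equation}\label{garding}
(\tilde A^2z,\tilde AAz)\ge c\|z\|_{H^4}^2-C\|z\|^2 .
\end{equation}
Indeed, take smooth functions with $\zeta_1^2+\zeta_2^2=1$, where $\zeta_1\in C_c^\infty(\Omega)$ equals one near that compact set and $\zeta_2=1$ near $\Gamma$. Up to $O(\|z\|_{H^3}\|z\|_{H^4})$, the left-hand side is the sum of the same expressions for $\zeta_1z$ and $\zeta_2z$. G\aa rding's inequality applies to the first, whose principal symbol is positive. The second is $\|A^2(\zeta_2z)\|^2$.

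With $\by'=(DX)^{-1}\by\circ X$, and $\bz'$ defined likewise, the phase equation becomes
\[
\partial_t\tilde\vphi+(\by'+\bz')\cdot\nabla\tilde\vphi+\tilde A\tilde\mu=S(\tilde\vphi).
\]
We test it with $\zeta=(I+A)(\tilde\vphi-\phi)\in W$. Put $\Upsilon=1+\|\tilde\vphi\|_{H^4}$. Since $\vphi$ is bounded in $V$, we have $\|\vphi\|_W\le C\Upsilon^{1/3}$. By \eqref{GN1} and \eqref{GN3},
\[
\|\tilde\mu-\tilde A^2\tilde\vphi\|=\|\mu-A^2\vphi\|\le C(1+\|\vphi\|_\infty^2)(1+\|\vphi\|_W)\le C\Upsilon^{2/3}.
\]
So \eqref{garding} gives $(\tilde\mu,\tilde A\zeta)\ge c\Upsilon^2-C\Upsilon^{5/3}$. As $\by'\in\MV$,
\[
(\by'\cdot\nabla\tilde\vphi,A\tilde\vphi)=\sum_{i,j}\io\partial_jy'_i\,\partial_i\tilde\vphi\,\partial_j\tilde\vphi ,
\]
and hence $|(\by'\cdot\nabla\tilde\vphi,\zeta)|\le C\|\by\|_{W^{1,\infty}}$. Since $\|\zeta\|_\infty\le C\Upsilon$, the terms with $\bz'$ and $S$ are bounded by $C(1+\|\bz\|)\Upsilon$. Altogether,
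\[
\frac d{dt}\|\tilde\vphi-\phi\|_V^2+c\Upsilon^2\le C\big(1+\|\by\|_{W^{1,\infty}}+\|\bz\|^2\big).\qedhere
\]
\end{proof}

Let $\bg_1\in\U$ be any control for which $\bd:=\bv_1-\bv_N$ satisfies $\|\bd\|_\U\le1$, and let $\bg_2=\bg_1+\alpha\bu_N$ with $\alpha>0$. We use the notation of Section 3. By \eqref{gron}, $\psi=0$ on $[0,t_0]$. We split \eqref{diff2} as
\begin{equation}\label{split}
\bw=\by+\bz,\qquad \by=\B_{\vphi_2}(\alpha\bu_N-\ell\psi\bv_N),\qquad \bz=\bk-\B_{\vphi_2}(\ell\psi\bd).
\end{equation}
Put $m_0=\alpha$ and $m_j=\|\psi(t_j)\|$ for $j\ge1$. We work up to a time $t'\le t_n$ for which
\begin{equation}\label{H}
\sup_{[t_0,t']}\|\tilde\vphi_i-\phi\|_V^2+\int_{t_0}^{t'}\|\vphi_i\|_{H^4}^2\le\eps^2,\qquad i=1,2 .
\end{equation}
Diffusion is not a small perturbation of \eqref{lin} in operator norm, however large $N$ is. The next lemma gets around this: a loss of high frequencies can only increase $\QQ$.

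\begin{lemma}\label{lem-period}
There are $\eps\in(0,1]$, $c_1>0$ and $N_0$ with the following property. If $N\ge N_0$, $\alpha\le\eps$ and \eqref{H} holds, then
\begin{align}
&\int_{t_0}^{t'}\|\bz\|^2\le C\big(\tau^{1/6}+\|\bd\|_\U^2\big),\label{p1}\\
&\|\psi(t)\|\le Cm_j&&\text{for }t\in\overline{I_j},\ t\le t',\label{p2}\\
&\QQ(\psi(t_{j+1}))\ge(1+\gamma)\QQ(\psi(t_j))+c_1m_j^2&&\text{whenever }t_{j+1}\le t'.\label{p3}
\end{align}
\end{lemma}
\begin{proof}
At first $\eps\le1$ is arbitrary, and the constants do not depend on it. All time intervals are intersected with $(t_0,t')$.

\textbf{Bounds on the coefficients.}
Let $\Upsilon=1+\|\vphi_1\|_{H^4}+\|\vphi_2\|_{H^4}$, so that $\int\Upsilon^2\le C$. The phases are bounded in $V$. Interpolation and \eqref{GN1} give
\[
a+\|\nabla\vphi_i\|_3\le C\Upsilon^{1/6},\qquad D\le C\Upsilon^{4/3},\qquad \Lambda\le C\Upsilon^{1/4}.
\]
By \eqref{B}, \eqref{stress} and \eqref{Tbound}, $\|\bk\|\le C\Upsilon^{5/6}$. Since $|\ell\psi|=|\lambda(\vphi_2)-\lambda(\vphi_1)|\le\lambda^*$, we get $\|\bz\|\le C(\Upsilon^{5/6}+\|\bd\|)$, which gives \eqref{p1}. H\"older's inequality also gives
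\begin{equation}\label{short}
\int_{I_j}\big(\Lambda^6+\Lambda^2\|\bd\|+\|\bz\|\big)\le CN^{-1/4}.
\end{equation}
By \eqref{B} and \eqref{d2}, $\|\bz\cdot\nabla\vphi_1\|\le C\Lambda^3Z+C\Lambda^2\|\bd\|\|\psi\|$.

\textbf{Estimates on one period.}
Let $\mathcal F=-N\alpha\chi_0$ on $I_0$, and $\mathcal F=N\K(N(t-t_j))\tilde\psi$ on $I_j$ for $j\ge1$. By \eqref{Bcont} and \eqref{H}, the function $\mathcal R_0=-(\by\cdot\nabla\vphi_1)\circ X-\mathcal F$ satisfies $\|\mathcal R_0\|\le C\eps N\alpha$ on $I_0$, and $\|\mathcal R_0\|\le C\eps N\|\psi\|$ afterwards. Equation \eqref{diff1} reads $\partial_t\tilde\psi=\mathcal F+\mathcal R$, where
\[
\mathcal R=\mathcal R_0+\big(S(\vphi_2)-S(\vphi_1)-A\theta-(\bd+\by+\bz)\cdot\nabla\psi-\bz\cdot\nabla\vphi_1\big)\circ X .
\]
As $\bd+\by+\bz\in\MV$, Lemma \ref{lem-diff} yields, for $\zeta\in C_c^\infty(\Omega)$,
\begin{align*}
\langle\mathcal R,\tilde\psi\rangle&\le-cZ^2+C\big(\Lambda^6+\Lambda^2\|\bd\|\big)\|\psi\|^2+\|\mathcal R_0\|\|\psi\|,\\
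|\langle\mathcal R,\zeta\rangle|&\le C_\zeta\Big(\Lambda^3Z+\big(\Lambda^2\|\bd\|+\|\bz\|+\|\by\|\big)\|\psi\|+\|\mathcal R_0\|\Big).
\end{align*}
The first inequality, \eqref{short} and Gronwall's lemma give $\sup_{I_j}\|\psi\|^2+\int_{I_j}Z^2\le Cm_j^2$. This proves \eqref{p2}. It also shows that $\|\by\|\le CNm_j\le CN\eps$ on $I_j$. Inserting these bounds, we find
\begin{equation}\label{rem}
\int_{I_j}\langle\mathcal R,\tilde\psi\rangle\le C(\eps+N^{-1/4})m_j^2,\qquad \int_{I_j}|\langle\mathcal R,\zeta\rangle|\le C_\zeta(\eps+N^{-1/8})m_j .
\end{equation}

\textbf{Passage to the limit.}
Set $2c_1=\min\{c_0,\gamma,\QQ(\chi_0)\}$. Suppose that \eqref{p3} fails along a sequence of configurations, indexed by $l$, in which $\eps\to0$ and $N\to\infty$. By \eqref{p2}, $m_j>0$ in each of them. The functions
\[
\chi^l(s)=m_j^{-1}\tilde\psi(t_j+s/N),\qquad 0\le s\le1,
\]
are bounded in $C([0,1];H)$. Pass to a subsequence such that $\chi^l$ converges weakly in $L^2(0,1;H)$, $\chi^l(0)$ converges weakly in $H$, and either always $j\ge1$ or always $j=0$. By the equation and the second bound in \eqref{rem}, $\chi^l(s)\rightharpoonup\chi(s)$ for every $s$. The limit solves \eqref{lin} if $j\ge1$, and it is $\chi(s)=-s\chi_0$ if $j=0$.

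Let $j\ge1$, and put $d=1-\|\chi(0)\|^2\ge0$. Each $\K(s)$ is compact. So the first bound in \eqref{rem} and dominated convergence give
\[
\limsup_l\|\chi^l(1)\|^2\le1+2\int_0^1(\K(s)\chi,\chi)\,ds=\|\chi(1)\|^2+d .
\]
As $\Pi$ has finite rank, $\liminf\QQ(\chi^l(1))\ge\QQ(U\chi(0))-d$ and $\QQ(\chi^l(0))\to\QQ(\chi(0))-d$. By \eqref{cone},
\[
\liminf_l\big(\QQ(\chi^l(1))-(1+\gamma)\QQ(\chi^l(0))\big)\ge c_0(1-d)+\gamma d\ge2c_1,
\]
a contradiction. If $j=0$, the same energy argument gives $\limsup\|\chi^l(1)\|^2\le\|\chi_0\|^2$. Then $\chi^l(1)\to-\chi_0$ strongly and $\QQ(\chi^l(1))\to\QQ(\chi_0)\ge2c_1$, while $\chi^l(0)=0$. This is again a contradiction.
\end{proof}

\subsection{Exponential instability}
\begin{theorem}\label{thm-lower}
Let (A1)--(A3) hold, and suppose that neither $\lambda$ nor $\vphi_0$ is constant. There are $\eps_0,c,M_0>0$ such that for every $M\ge M_0$ one can find $\hat\bg,\hat\bu\in\U$ with
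\[
\|\hat\bg\|_\U\le M/2,\qquad \|\hat\bu\|_\U+\|\hat\bu\|_{L^\infty(Q)}\le e^{-cM},
\]
and with the following property. Let $\hat\bv$ be the velocity of the state of $\hat\bg$. If $\bg_1\in\U$ is any control with $\|\bv_1-\hat\bv\|_\U\le\eps_0$, and $\bg_2=\bg_1+\hat\bu$, then
\begin{equation}\label{sep}
\|\vphi_2-\vphi_1\|_{C([0,T];H)}\ge\eps_0,\qquad \|\bv_2-\hat\bv\|_\U^2\ge cM .
\end{equation}
In particular, $K_0(M)\ge\eps_0e^{cM}$.
\end{theorem}
\begin{proof}
Fix $\eps$ as in Lemma \ref{lem-period}. The numbers $\eps_0\le\eps$ and $\tau$ will be chosen small, independently of $N$. Assume that $\|\bd\|_\U\le\eps_0$ and $0<\alpha\le\eps_0$. Comparing the state of $\bg_1$ with that of velocity $\bar\bv$, Lemma \ref{lem-vel} gives
\begin{equation}\label{start}
\|\vphi_i(t_0)-\phi\|_V^2\le C\eps_0,\qquad i=1,2 .
\end{equation}
For small $\eps_0$ there is thus a largest $t'\in(t_0,t_n]$ such that \eqref{H} holds and $\|\psi\|\le\eps_0$ on $[t_0,t']$. Let $k$ be the largest index with $t_k\le t'$.

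\textbf{Closing the bootstrap.}
Since $\psi(t_0)=0$, iteration of \eqref{p3} gives
\begin{equation}\label{geom}
\eps_0^2\ge\|\psi(t_k)\|^2\ge\QQ(\psi(t_k))\ge c_1\sum_{j<k}(1+\gamma)^{k-1-j}m_j^2 .
\end{equation}
Hence $m_j\le C\eps_0(1+\gamma)^{(j-k)/2}$ for $0\le j\le k$. From $|\ell\psi|\le\min\{\lambda^*,C|\psi|\}$ we have $\|\ell\psi\|_4\le C\|\psi\|^{1/2}$. So \eqref{B}, \eqref{split} and \eqref{p2} give
\[
\int_{t_0}^{t'}\|\by\|_{W^{1,\infty}}\le C\sum_{j\le k}m_j^{1/2}\le C\eps_0^{1/2}.
\]
Apply Lemma \ref{lem-lag} to $\bv_1=\bv_N+0+\bd$ and to $\bv_2=\bv_N+\by+(\bz+\bd)$. By \eqref{start} and \eqref{p1}, the left-hand side of \eqref{H} is at most $C(\tau^{1/6}+\eps_0^{1/2})$. We fix $\tau$ and $\eps_0$ so that this is at most $\eps^2/2$; from now on constants may depend on them. By maximality, either $t'=t_n$ or $\|\psi(t')\|=\eps_0$.

\textbf{Separation of the phases.}
Choose $\alpha=\eps_0(1+\gamma)^{-n/4}$. If $t'=t_n$, the term $j=0$ in \eqref{geom} gives $1\ge c_1(1+\gamma)^{n/2-1}$, which is false for large $N$. Hence $\|\psi(t')\|=\eps_0$.

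\textbf{Separation of the velocities.}
By \eqref{p2}, $\eps_0\le C^{k+1}\alpha$, so $k\ge cN$ for large $N$. Also by \eqref{p2}, $m_{k-1}\ge c$. Then \eqref{geom} gives $2(\Pi\psi(t_k),\psi(t_k))\ge\QQ(\psi(t_k))\ge c$, and so $\|\Pi\psi(t_k)\|\ge c_2$ for a constant $c_2>0$. Fix $j_0$, independent of $N$, such that $m_{k-j_0}\le c_2/2$. The function $\psi(t_k)-\psi(t_{k-j_0})$ has norm at most $2$, and its image under $\Pi$ has norm at least $c_2/2$. Approximate the eigenfunctions spanning the range of $\Pi$ by test functions. We find that
\[
|(\psi(t_k)-\psi(t_{k-j_0}),\zeta)|\ge c
\]
for some $\zeta$ in a fixed finite subset of $C_c^\infty(\Omega)$. On the other hand, \eqref{weak} with the test function $\zeta\circ X(t)^{-1}$ gives
\[
|(\vphi_i(t_k)-\vphi_i(t_{k-j_0}),\zeta)|\le C\big(N^{-1/2}\|\bv_i-\bv_N\|_\U+N^{-7/16}\big),\qquad i=1,2 .
\]
As $\|\bv_1-\bv_N\|_\U\le1$, it follows that $\|\bv_2-\bv_N\|_\U^2\ge cN$ for large $N$.

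\textbf{Choice of $N$.}
By Lemma \ref{lem-stir}, $\hat\bv=\bv_N$ is the velocity of a control with $\|\hat\bg\|_\U\le C_1N$. Take $N=\lfloor M/(2C_1)\rfloor$ and $\hat\bu=\alpha\bu_N$. Both norms of $\hat\bu$ are at most $CN(1+\gamma)^{-n/4}$, so their sum is at most $e^{-cM}$ for large $M$. This proves \eqref{sep}. The bound for $K_0$ follows by taking $\bg_1=\hat\bg$, since $\hat\bg$ and $\hat\bg+\hat\bu$ both lie in $\U_{ad}$.
\end{proof}

\begin{corollary}\label{cor}
Let (A1)--(A3) hold. There are $c,C>0$ with $e^{cM}\le K_2(M)\le e^{CM}$ for all large $M$ if and only if neither $\lambda$ nor $\vphi_0$ is constant. The same is true of $K_0(M)$.
\end{corollary}
\begin{proof}
In view of Theorems \ref{thm-upper} and \ref{thm-lower}, only constant $\vphi_0$ remains. In that case the phase is the spatially constant solution of $\vphi'=S(\vphi)$ for every control, and $\bv=\B_\vphi\bg$. Hence $K_2(M)\le C$.
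\end{proof}

\begin{remark}
The lower bound passes to the linearized system. By the mean value inequality, the supremum over $\U_{ad}$ of the norm of the Fr\'echet derivative in \cite[Theorem 3.3]{Bag} is at least $cK_0(M)$. Under the hypotheses of Theorem \ref{thm-lower}, the constant $K_3$ of \cite[Proposition 3.1]{Bag} therefore also grows at least exponentially.
\end{remark}

\section{The optimal control problem}
One might hope that the unstable controls are irrelevant to $\textbf{(CP)}_\eta$. However, Theorem \ref{thm-lower} applies to every control that produces approximately the velocity $\hat\bv$. An optimizer asked to track $\hat\bv$ cannot avoid them. Optimal controls exist by \cite[Theorem 4.1]{Bag}, and we regard $\J$ as defined on all of $\U$.

\begin{theorem}\label{thm-oc}
Let the hypotheses of Theorem \ref{thm-lower} hold, and let $M\ge M_0$. Let $\hat\bv,\hat\vphi$ be the velocity and the phase of the state of $\hat\bg$, and take $\bv_Q=\hat\bv$, $\vphi_Q=\hat\vphi$, $\vphi_T=\hat\vphi(T)$. Suppose that $\beta_1>0$, that $\beta_2,\beta_3,\beta_4,\kappa\ge0$, and that
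\begin{equation}\label{weights}
\beta_4M^2+4\kappa|Q|^{1/2}M\le4\beta_1\eps_0^2 .
\end{equation}
Then every optimal control $\bg^*$ of $\textbf{(CP)}_\eta$ satisfies
\[
\J(\bg^*)\le\frac{\beta_1\eps_0^2}2,\qquad \J(\bg^*+\hat\bu)\ge\frac{c\beta_1M}2,\qquad\text{although }\|\hat\bu\|_{L^\infty(Q)}\le e^{-cM}.
\]
Moreover, the phases of $\bg^*$ and $\bg^*+\hat\bu$ are at distance at least $\eps_0$ in $C([0,T];H)$.
\end{theorem}
\begin{proof}
The tracking terms vanish at $\hat\bg\in\U_{ad}$. By \eqref{weights},
\[
\J(\bg^*)\le\J(\hat\bg)\le\frac{\beta_4M^2}8+\frac{\kappa|Q|^{1/2}M}2\le\frac{\beta_1\eps_0^2}2 .
\]
So the velocity of $\bg^*$ is within $\eps_0$ of $\hat\bv$ in $\U$, and \eqref{sep} applies with $\bg_1=\bg^*$.
\end{proof}

\begin{remark}
Condition \eqref{weights} says that spending the whole budget $M$ costs no more than a fixed tracking error. It allows positive $\beta_4$ and $\kappa$. The size of $\hat\bu$ is optimal up to the constant in the exponent. Indeed, by Theorem \ref{thm-upper} with radius $M+1$, an error of norm at most $e^{-CM}$ in any admissible control moves the state by at most $e^{-M}$ in the norms of \eqref{stab}.
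\end{remark}

\begin{remark}
For constant friction, Theorem \ref{thm-upper} shows that a precision of $e^{-C\sqrt M}$ is enough. We do not know whether the exponent $\frac12$ is sharp. Our proofs also use the quartic form of $F$, and we make no claim for the more general potentials admitted in \cite{Bag,CGSS25}.
\end{remark}

\end{document}
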